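# Risk-Set Match Weighted Estimators: Minimax Estimation of Treatment Effects Under Long Horizons and Extreme Propensity Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Effects of time-varying treatments, and means under informative censoring, are usually estimated with inverse probability weights. These weights are products over time. They become extreme as follow-up lengthens, and they require the hazard of leaving the treatment regime in every period. Match weights avoid inverting a fitted probability, but their theory covers only one period or a fixed number of periods.

This article determines what can be estimated, at any horizon, when only the *order* of the hazards is known. Let $V$ be the expected sum over periods of the largest hazard in the risk set, and let $\beta\ne1$ be the tail index of the cumulative weight. Let $\rho$ and $\eta$ bound the errors of the working outcome regressions and of the ordering. For $\log n\lesssim V\le n$ and $n^{-1/2}\le\rho\le1$, we prove that the minimax risk is, up to constants,
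$$n^{-1/2}+\rho\left(\frac{V+\rho^{-2}}{n}\right)^{\beta/(1+\beta)}+\rho\eta .$$
It is attained by a product of match weights in which a unit's number of matches decreases as its weight grows. No smoothness, Markov property or link function is assumed. With a correct order and no outcome model, root-$n$ estimation is possible exactly when $\beta>1$ and $V=O(n^{(\beta-1)/(2\beta)})$. We also prove efficiency and the validity of Wald intervals under a product condition that the lower bound shows cannot be essentially weakened.

## 1. Introduction

Many causal questions concern a treatment regime that is followed over time. Patients stop or switch therapy, or drop out, for reasons recorded in their evolving histories. The units that remain must then stand in for those that left. Two difficulties grow with the length of follow-up: the probability of remaining becomes very small for some units, and more treatment probabilities have to be modelled.

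For a single decision, matching on the propensity score (Rosenbaum and Rubin, 1983) has a well-developed theory (Abadie and Imbens, 2016; He and Han, 2023). Lin, Ding and Han (2023) showed that match counts estimate inverse probabilities when the number of matches diverges. Xu, Zhang and Yang (2023) put propensity score match counts into the doubly robust formula and obtained the augmented match weighted (AMW) estimator. They proposed it for extreme propensity scores, although their theorems assume strict overlap, and they left longitudinal and survival data as a future direction. Existing longitudinal methods match within risk sets (Lu, 2005), on vectors of scores (Lechner, 2009), or on covariate histories over a fixed number of periods (Blackwell and Strezhnev, 2022).

Weighting is the standard tool for such data (Robins and Rotnitzky, 1992; Bang and Robins, 2005). Modern versions allow flexible nuisance fits, also in continuous time (Luedtke et al., 2017; Rytgaard, Gerds and van der Laan, 2022). They assume bounded cumulative weights and rely on estimates of the hazards themselves. Heavy-tailed weights have been studied for one period (Khan and Tamer, 2010; Ma and Wang, 2020; Dorn, 2025). So have monotone and isotonically calibrated propensity scores (Liu and Qin, 2022; van der Laan et al., 2024).

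Matching uses less information than weighting: it needs to know which units are comparable, not their probabilities. We ask how far this advantage extends in time. Suppose a risk score orders the hazards in each period, exactly or approximately, while the link from score to hazard is unknown and may change arbitrarily between periods. This covers Cox and pooled logistic models with a given index. It also covers priority systems in which the chance of treatment at a given priority varies from day to day.

We find the minimax rate for this problem as a function of the sample size, the horizon, the tail of the weights and the two nuisance errors. The rate contains a horizon term that is absent when the hazards are known. The upper bound is attained by a risk-set match weighted (RMW) estimator, which multiplies AMW weights across periods. Its new ingredient is a rule for the number of matches: each unit has its own, proportional to the inverse square root of its current weight. To our knowledge, neither the rate nor a matching estimator with guarantees uniform in the horizon was previously available.

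Several ingredients are borrowed. Counting failures until a fixed number of successes is Haldane's (1945) inverse sampling. Transferring weight from censored to uncensored units goes back to Efron (1967), and with disease markers to Malani (1995). Treating fitted nuisance functions as fixed, with given error bounds, follows Balakrishnan, Kennedy and Wasserman (2023). The lower bound adapts the construction of Robins and Ritov (1997) and the moment-matching method of Lepski, Nemirovski and Spokoiny (1999), which Zeng et al. (2024) applied to discrete covariates.

Section 2 gives the setup and reviews the two kinds of weights. Section 3 defines the estimator and Section 4 states the theorems. Section 5 discusses their limits. All proofs are in the Supplementary Materials.

## 2. A review of methodologies

### 2.1 Basic setup

Fix a static or dynamic regime over periods $t=1,\dots,T$. Let $Z=(H_1,\dots,H_T,Y)$ be a unit's potential trajectory under the regime. Here $H_t$ is the full history at the start of period $t$, and $Y\in[0,1]$ is the outcome. Let $R_t$ indicate that the unit has followed the regime, uncensored, through period $t$, with $R_0=1$.

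A unit is *at risk* in period $t$ if $R_{t-1}=1$. It is then a *stayer* if $R_t=1$ and a *leaver* otherwise. We observe $H_t$ while the unit is at risk, and $Y$ if $R_T=1$. The $n$ units are i.i.d. The estimand is $\tau=\mathbb E(Y)$, and a treatment effect is a difference of two such means.

**Assumption 1.** For a constant $c_0\in(0,1/2]$ and all $t$,
$$\mathbb P(R_t=1\mid Z,R_1,\dots,R_{t-1})=R_{t-1}\,e_t(H_t),\qquad e_t\ge c_0 .$$

This is sequential ignorability with positivity in each single period. Write $\lambda_t=1-e_t$ for the hazard, and set
$$W_t=\prod_{s\le t}e_s^{-1},\qquad W=W_T,\qquad u_t=\mathbb E(Y\mid H_t),\qquad u_0=\tau,\qquad u_{T+1}=Y .$$
The cumulative weight $W$ need not be bounded or integrable.

The analyst has real scores $s_t=s_t(H_t)$ and working regressions $\hat u_t=\hat u_t(H_t)$, with $\hat u_{T+1}=Y$. These are fixed functions. If they are fitted on an independent sample, all statements are conditional on that sample.

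**Assumption 2.** There are $\rho,\eta\in[0,1]$ and nondecreasing functions $g_t^-,g_t^+:\mathbb R\to[0,1-c_0]$ such that, almost surely and for all $t$,
$$|\hat u_t-u_t|\le\rho,\qquad g_t^-(s_t)\le\lambda_t\le g_t^+(s_t),\qquad \sum_{t=1}^Tm_t\le\eta,$$
where $m_t=g_t^+(s_t)-g_t^-(s_t)$.

The functions $g^\pm_t$ are unknown. The case $\eta=0$ says that each hazard is some nondecreasing function of the score. If $\lambda_t$ is uniformly within $a_t$ of such a function, one can take $\eta=2\sum_ta_t$. The case $\rho=1$, $\hat u_t=0$ for $t\le T$, uses no outcome model.

The *effective horizon* is
$$\mathbb E\sum_{t=1}^T\max\{\lambda_{jt}:R_{j,t-1}=1\},$$
where $j$ indexes units and an empty maximum is zero. Throughout, $V$ is an upper bound on it. One can always take $V=T$. Refining the time grid need not increase $V$: if each hazard is at most a constant times the period length, $V$ can be that constant times the length of follow-up.

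### 2.2 Match weights

Take $T=1$ and match each leaver to $K$ stayers with similar scores. If stayer $j$ is used $M_j$ times, the AMW estimator of Xu, Zhang and Yang (2023) is
$$n^{-1}\sum_j\left\{\hat u_{j1}+R_{j1}\left(1+M_j/K\right)(Y_j-\hat u_{j1})\right\}.$$
The factor $1+M_j/K$ replaces $1/e_1$.

### 2.3 Longitudinal augmented weighting

For weights $w_{jt}$ that vanish when $R_{jt}=0$, define
$$\hat\tau(w)=\frac1n\sum_{j=1}^n\Big\{\hat u_{j1}+\sum_{t=1}^Tw_{jt}(\hat u_{j,t+1}-\hat u_{jt})\Big\}.\tag{1}$$
The choice $w_t=R_tW_t$ gives the augmented inverse probability weighted (AIPW) estimator. The efficient influence function is
$$\psi=\sum_{t=0}^TR_tW_t(u_{t+1}-u_t),\qquad W_0=1,$$
whether or not the hazards are known (Robins and Rotnitzky, 1992). AIPW needs the values of all hazards. We construct weights that need only their order.

## 3. Proposed methodology

### 3.1 RMW estimators

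Choose a cap $B\ge1$ and a constant $K_0\ge1$. Set $w_{j0}=1$ and repeat the following steps for $t=1,\dots,T$.

**RMW-Step1.** List the units at risk in increasing order of $s_t$, breaking ties by label.

**RMW-Step2.** Give each unit at risk the number of matches
$$K_{jt}=\left\lceil K_0\,(B/w_{j,t-1})^{1/2}\right\rceil .\tag{2}$$

**RMW-Step3.** Move down the list from $j$ until $K_{jt}$ stayers other than $j$ have been met or the list ends. Let $M_{jt}$ be the number of leavers met, and put $F_{jt}=1+M_{jt}/K_{jt}$.

**RMW-Step4.** Set $w_{jt}=R_{jt}\min(B,\,w_{j,t-1}F_{jt})$. Units no longer at risk have weight zero.

The RMW estimator $\hat\tau$ is (1) with these weights. For a stayer $j$, the count $M_{jt}$ is the number of leavers that have $j$ among their $K_{jt}$ nearest stayers from above. Thus $F_{jt}$ is a one-sided AMW weight. Each weight is nondecreasing in time until it drops to zero.

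### 3.2 Letting the number of matches depend on the weight

Two errors motivate (2). The first is noise. If all hazards equal $\lambda$ and the list is long, then
$$\mathbb EF=(1-\lambda)^{-1},\qquad \mathbb EF^2=(1-\lambda)^{-2}(1+\lambda/K).$$
Over many periods the last factor compounds to roughly $W^{1/K}$, which calls for a large $K$. The second is bias. A jump in the hazard along the list distorts about $K$ weights, each possibly as large as $B$, which calls for a small $K$.

Under (2), the noise is summable over the doublings of a weight from $1$ to $B$, and the bias from a jump is of order $B$ times its size. The next two lemmas make this precise.

Fix an integer $p\ge3$ and take $K_0\ge K_*(p,c_0)$, a constant given in Section S1. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(p,c_0,K_0)$. They never depend on $n$, $T$ or $B$. Let $\mathcal G_t$ be generated by all $n$ trajectories and all $R_{js}$ with $s\le t$.

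**Lemma 1.** *Under Assumptions 1–2, fix $t$ and condition on $\mathcal G_{t-1}$. For units at risk, drop the subscript $t$ and write $w_j=w_{j,t-1}$ and $d_j=1-e_j\mathbb EF_j$.*

*(a) $d_j\ge-m_j/c_0$, and*
$$\sum_jw_j|d_j|\le C\sum_jw_jm_j+CB\max_j\lambda_j .$$

*(b) $\mathrm{Var}(F_j)\le C(\lambda_j+m_j)/K_j$. For any numbers $|r_j|\le\rho$,*
$$\mathrm{Var}\Big(\sum_jr_jw_{jt}\Big)\le C\rho^2\sum_jw_j^2(\lambda_j+m_j).$$

*(c) The increasing function $f(w)=w^p\{1+(1+\sqrt{w/B})^{-1}\}$ satisfies*
$$\mathbb Ef(w_jF_j)\le f(w_j)\,e_j^{-p}\exp(p\,m_j/c_0).$$

For a given unit, write $\tilde w_t=R_tw_{t-1}F_t$ for the weight before capping, and $w^*=\max_{0\le t\le T}w_t$.

**Lemma 2.** *Under Assumptions 1–2, every unit satisfies $\mathbb E(w_t\mid\mathcal G_0)\le C$ and, for $x>0$,*
$$\mathbb P(w^*>x\mid\mathcal G_0)\le C\min\left(x^{-1},\,W^{p-1}x^{-p}\right),\qquad \mathbb E(w^{*2}\mid\mathcal G_0)\le C\,(W\wedge B),$$
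$$\mathbb E\Big\{\sum_t(\tilde w_t-w_t)\,\Big|\,\mathcal G_0\Big\}\le C\min\{1,(W/B)^{p-1}\}.$$

The bound $W\wedge B$ has the same order as for the true weights capped at $B$. Matching noise therefore does not compound with the horizon.

## 4. Main theory

### 4.1 Finite-sample risk and the minimax rate

**Theorem 1.** *Under Assumptions 1–2, for every $n$, $T$ and $B\ge1$,*
$$\mathbb E|\hat\tau-\tau|\le C\left[\left\{\frac{\mathbb E(W\wedge B)}n\right\}^{1/2}+\rho\,\mathbb E\min\left\{1,\left(\frac WB\right)^{p-1}\right\}+\rho\,\frac{BV}n+\rho\eta\right].\tag{3}$$
*If $\eta=0$, then also $|\mathbb E\hat\tau-\tau|\le\rho\,\mathbb E\big(1-n^{-1}\sum_jw_{jT}\big)$.*

The four terms are due to sampling noise, the cap, the unknown links and errors in the ordering. The last statement gives a diagnostic. With a correct order, $\rho$ times the shortfall of the mean final weight is an unbiased estimate of a bound on the bias.

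Let $\mathcal P(\beta,V,\rho,\eta)$ consist of all horizons $T$, laws, scores and working regressions that satisfy Assumptions 1–2, have effective horizon at most $V$, and obey
$$\mathbb P(W>x)\le(2/x)^\beta\qquad(x>0).\tag{4}$$
Estimators may use the scores, the working regressions and $(\beta,V,\rho,\eta)$.

**Theorem 2.** *Let $\beta>0$ with $\beta\ne1$. Suppose $n\ge2$, $C_1\log n\le V\le n$, $n^{-1/2}\le\rho\le1$ and $0\le\eta\le1$, where $C_1$ is a sufficiently large absolute constant.*

*(a) With constants depending only on $\beta$ and $c_0$,*
$$\inf_{\tilde\tau}\ \sup_{\mathcal P(\beta,V,\rho,\eta)}\mathbb E|\tilde\tau-\tau|\ \asymp\ n^{-1/2}+\rho\left(\frac{V+\rho^{-2}}n\right)^{\beta/(1+\beta)}+\rho\eta .\tag{5}$$
*The RMW estimator attains this rate with fixed $p>\beta+1$, fixed $K_0\ge K_*$, and $B=\{2n/(V+\rho^{-2})\}^{1/(1+\beta)}$.*

*(b) If the class is restricted to $T\le V$ periods, the minimax risk is still at least a constant times the right side of (5), divided by $(\log n)^{5/2}$.*

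When the hazards are known, the minimax rate is (5) with $V$ and $\eta$ set to zero (Sections S3 and S4). So $\rho(V/n)^{\beta/(1+\beta)}$ is the price of knowing only their order. Three consequences hold for $\eta=0$.

- If $\beta>1$ and there is no outcome model, root-$n$ estimation is possible if and only if $V=O(n^{(\beta-1)/(2\beta)})$. The limit is $n^{1/4}$ for $\beta=2$, and it approaches $n^{1/2}$ as the tail becomes lighter.
- If $\beta<1$ and there is no outcome model, knowing only the order multiplies the risk by $V^{\beta/(1+\beta)}$.
- An outcome model lengthens the horizon that can be handled at no cost. The order is as useful as the hazards themselves if and only if $V\lesssim\rho^{-2}$ when $\beta<1$, and if and only if $V\lesssim n(\rho\sqrt n)^{-(1+\beta)/\beta}$ when $\beta>1$.

### 4.2 Asymptotic distribution

Let $\hat\psi_j$ be the expression in braces in (1), minus $\hat\tau$, and put $\hat\sigma^2=n^{-1}\sum_j\hat\psi_j^2$.

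**Theorem 3.** *Fix $\beta>1$ and $p>\beta+1$. Consider any sequence of models in $\mathcal P(\beta,V_n,\rho_n,\eta_n)$, with arbitrary horizons $T_n$. Suppose $n^{-1/2}\le\rho_n\to0$, $\mathbb E\psi^2$ is bounded away from zero, and*
$$\sqrt n\,\rho_n\left(B_n^{-\beta}+B_nV_n/n+\eta_n\right)\to0.\tag{6}$$
*Then*
$$\hat\tau-\tau=\frac1n\sum_j\psi_j+o_{\mathbb P}(n^{-1/2}),\qquad \frac{\sqrt n(\hat\tau-\tau)}{\hat\sigma}\to N(0,1).$$

With $B_n=(n/V_n)^{1/(1+\beta)}$, condition (6) becomes
$$\sqrt n\,\rho_n\left\{(V_n/n)^{\beta/(1+\beta)}+\eta_n\right\}\to0 .$$
This is a product condition on the outcome error and the ordering error, with one extra term for the horizon. If the same quantity diverges, Theorem 2 shows that no estimator is uniformly root-$n$ consistent. Because the expansion is linear, it extends to contrasts between regimes.

## 5. Discussion

Match weights can replace the entire treatment model by an ordering, for any number of periods and with heavy-tailed cumulative weights. Theorem 2 gives the exact cost of doing so and shows that no method using the same information has a better rate.

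The results have limits.

- Positivity is assumed within each period, so extreme weights arise by accumulation over time.
- The optimal cap depends on $(\beta,V,\rho)$. We do not provide a data-driven choice, and $K_*$ has not been optimized.
- The Wald intervals require $\beta>1$ and consistent outcome regressions.
- The lower bound with no logarithmic loss uses many more than $V$ periods, most with zero hazard throughout the risk set. When $V$ bounds the actual number of periods, a factor $(\log n)^{5/2}$ separates our bounds.
- Theorem 1 covers $\beta=1$, but Theorem 2 omits this boundary case.

---

# Supplementary Materials

We use three standard inequalities.

- **Efron–Stein.** Let $A_i$ be independent Bernoulli$(1-\lambda_i)$ variables, and let $\Delta_i\Phi$ be the change in $\Phi(A)$ when $A_i$ is switched from $1$ to $0$. Then $\mathrm{Var}\,\Phi\le\sum_i\lambda_i\mathbb E(\Delta_i\Phi)^2$.
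- **Ville.** A nonnegative supermartingale satisfies $\mathbb P(\max_tS_t\ge x)\le\mathbb ES_0/x$.
- **Hardy–Littlewood.** The map $a\mapsto\big(\sup_{k\ge1}k^{-1}\sum_{l=1}^k|a_{j-l}|\big)_j$ is bounded on $\ell^2(\mathbb Z)$.

## S1. Proof for Lemma 1

Number the units at risk $1,\dots,N$ in list order. Their staying indicators $A_i$ are independent Bernoulli$(e_i)$ variables. The values $g_i^\pm=g_t^\pm(s_{it})$ are nondecreasing in $i$. For $i\le0$ put $A_i=1$ and $\lambda_i=g_i^-=0$.

Let $G_j$ be the least $k$ with $A_{j-1}+\dots+A_{j-k}=K_j$. Then $F_j=G_j/K_j$, and $F_j$ is independent of $A_j$.

All hazards below $j$ are at most $g_j^+$. Hence $F_j$ is stochastically dominated by the mean $\bar F$ of $K_j$ independent geometric variables $\xi_l\in\{1,2,\dots\}$ with success probability $1-g_j^+\ge c_0$. By Jensen's inequality, $\mathbb E\exp(c\bar F)\le\mathbb E\exp(c\xi_1)\le C$ for small $c$. Therefore
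$$\mathbb EF_j\le1/c_0,\qquad \mathbb EF_j^2\le C,\qquad \mathbb P(G_j\ge k)\le C\exp(-ck/K_j).\tag{7}$$

### S1.1 Bias

The event $\{G_j\ge k\}$ depends only on $A_{j-1},\dots,A_{j-k+1}$. Taking expectations in $K_j=\sum_{k\ge1}1\{G_j\ge k\}A_{j-k}$ gives $K_j=\sum_k\mathbb P(G_j\ge k)e_{j-k}$. Consequently
$$d_j=K_j^{-1}\sum_{k\ge1}\mathbb P(G_j\ge k)(\lambda_j-\lambda_{j-k}).$$
Assumption 2 gives
$$-m_j\le\lambda_j-\lambda_{j-k}\le m_j+g_j^--g_{j-k}^- .$$
The left inequality yields $d_j\ge-m_j/c_0$. Writing $g_j^--g_{j-k}^-$ as a sum of increments and using (7),
$$|d_j|\le m_j/c_0+C\sum_{i=1}^j(g_i^--g_{i-1}^-)\exp\{-c(j-i)/K_j\}.$$

We have $w_j\le B$, and (2) gives $w_j\le4K_0^2B/K_j^2$. Since $K^{-2}\exp(-cl/K)\le Cl^{-2}$ for all $K,l\ge1$,
$$w_j\exp\{-c(j-i)/K_j\}\le CB(1+j-i)^{-2}\qquad(j\ge i).$$
The sum of the right side over $j\ge i$ is at most $CB$. The increments of $g^-$ sum to $g_N^-\le\lambda_N$. This proves (a).

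### S1.2 Variance

Let $i<j$. Switching $A_i$ from $1$ to $0$ changes $G_j$ only on the event $\{G_j\ge j-i\}$, which is determined by the units strictly between $i$ and $j$. On that event the search continues to one further stayer. Conditionally on the indicators already examined, the extra distance is dominated by a geometric variable with success probability $c_0$. By (7),
$$\|\Delta_iF_j\|_2\le CK_j^{-1}\exp\{-c(j-i)/K_j\}.$$
Also $\lambda_i\le g_j^+\le\lambda_j+m_j$. The Efron–Stein inequality now gives the bound on $\mathrm{Var}(F_j)$.

Put $\Phi=\sum_jr_jA_j\min(B,w_jF_j)$. Then
$$|\Delta_i\Phi|\le\rho w_iF_i+\rho\sum_{j>i}w_j|\Delta_iF_j| .$$
With $b_j=w_j(\lambda_j+m_j)^{1/2}$, Minkowski's inequality gives
$$\lambda_i^{1/2}\|\Delta_i\Phi\|_2\le C\rho\{b_i+(Lb)_i\},\qquad (Lb)_i=\sum_{j>i}b_jK_j^{-1}\exp\{-c(j-i)/K_j\}.$$
The adjoint of $L$ is
$$(L^*a)_j=K_j^{-1}\sum_{l\ge1}\exp(-cl/K_j)\,a_{j-l}.$$
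For each $j$, its kernel is decreasing in $l$ and has total mass at most $1/c$. So $|L^*a|$ is bounded pointwise by $1/c$ times the Hardy–Littlewood maximal function of $a$. Hence $\|Lb\|_2\le C\|b\|_2$, and the Efron–Stein inequality proves (b).

### S1.3 Higher moments

Write $g=g_j^+$, $K=K_j$, $w=w_j$, $z=\sqrt{w/B}\le1$ and $\phi(w)=1+(1+z)^{-1}\in[1,2]$, so that $f(w)=w^p\phi(w)$.

Since $g\le1-c_0$, we have $\mathbb E\xi_1^p\le1+C_pg$, where $C_p$ depends only on $(p,c_0)$. Expand $\bar F^p$ as an average over $p$-tuples of indices. A tuple of distinct indices has expectation $(1-g)^{-p}$. The other tuples form a fraction at most $p^2/K$, and each has expectation at most $\mathbb E\xi_1^p$. Since $1/K\le z/K_0$,
$$\mathbb E\bar F^p\le(1-g)^{-p}+p^2C_p\,gz/K_0 .$$

For $x\ge1$,
$$\phi(w)-\phi(wx)=\frac{z(\sqrt x-1)}{(1+z)(1+z\sqrt x)}\ge\frac z4\left(1-x^{-1/2}\right).$$
Moreover $x^p(1-x^{-1/2})\ge x-\sqrt x\ge(x-1)/2$. Thus
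$$f(wx)\le w^p\{\phi(w)x^p-z(x-1)/8\}.$$
Because $f$ is increasing and $\mathbb E\bar F-1\ge g$,
$$\mathbb Ef(wF_j)\le\mathbb Ef(w\bar F)\le f(w)(1-g)^{-p}+w^pgz\left(\frac{2p^2C_p}{K_0}-\frac18\right).$$
The last term is nonpositive when $K_0\ge K_*:=\max(1,16p^2C_p)$. Finally, $e_j/(1-g)\le1+m_j/c_0$, which gives (c). ∎

## S2. Proof for Lemma 2

Condition on $\mathcal G_0$. Then $W_t$ and $\mu_t=\sum_{s\le t}m_s/c_0\le1/c_0$ are constants. By Lemma 1(a) and (c),
$$\mathbb E(\tilde w_t\mid\mathcal G_{t-1})\le w_{t-1}\exp(m_t/c_0),$$
$$\mathbb E\{f(\tilde w_t)\mid\mathcal G_{t-1}\}\le f(w_{t-1})\,e_t^{1-p}\exp(pm_t/c_0).\tag{8}$$
Since $w_t\le\tilde w_t$, the following are nonnegative supermartingales:
$$S_t=w_t\exp(-\mu_t)+\sum_{s\le t}(\tilde w_s-w_s)\exp(-\mu_s),\qquad S_t'=f(w_t)W_t^{1-p}\exp(-p\mu_t).$$
They start at $S_0=1$ and $S_0'\le2$. This gives $\mathbb Ew_t\le C$. Ville's inequality, with $f(w)\ge w^p$, gives the two tail bounds.

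The tail bounds imply $\mathbb P(w^*>x)\le C\min(x^{-1},W^2x^{-3})$. Integrating against $2x\,dx$ over $(0,B)$ gives $\mathbb Ew^{*2}\le C(W\wedge B)$.

Let $\sigma$ be the first $t$ with $\tilde w_t>B$. The total loss $\sum_t(\tilde w_t-w_t)$ vanishes unless $\sigma\le T$, and it is at most $CS_T$. Also $S_\sigma=\tilde w_\sigma\exp(-\mu_\sigma)$. By optional stopping,
$$\mathbb E\sum_t(\tilde w_t-w_t)\le C\,\mathbb E(S_\sigma;\sigma\le T)\le C\min\{1,\mathbb E(\tilde w_\sigma;\sigma\le T)\}.$$
By (8), the process $S'$ stopped at $\sigma$, with $\tilde w_\sigma$ in place of $w_\sigma$, is still a supermartingale. Hence
$$\mathbb E(\tilde w_\sigma;\sigma\le T)\le B^{1-p}\,\mathbb E\{f(\tilde w_\sigma);\sigma\le T\}\le C(W/B)^{p-1}.\qquad∎$$

## S3. Proof for Theorem 1

Put $r_t=u_t-\hat u_t$, $\Delta u_t=u_{t+1}-u_t$ and $\delta_{jt}=w_{j,t-1}-\mathbb E(w_{jt}\mid\mathcal G_{t-1})$. Summation by parts in (1) gives
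$$n(\hat\tau-\tau)=I_1+I_2-I_3,\tag{9}$$
where
$$I_1=\sum_j\sum_{t=0}^Tw_{jt}\Delta u_{jt},\qquad I_2=\sum_{t=1}^T\sum_jr_{jt}\{w_{jt}-\mathbb E(w_{jt}\mid\mathcal G_{t-1})\},\qquad I_3=\sum_{t=1}^T\sum_jr_{jt}\delta_{jt}.$$

### S3.1 The term $I_1$

Let $\mathcal F_t$ be generated by all $H_{js}$ and $R_{js}$ with $s\le t$. Let $\mathcal F_0$ be trivial, and let $\mathcal F_{T+1}$ also contain the outcomes. By Assumption 1, given $\mathcal F_t$ the trajectories are independent, each with its conditional law given $H_{jt}$.

So for bounded $\mathcal F_t$-measurable $a_{jt}$, the terms $a_{jt}\Delta u_{jt}$ are centered and orthogonal across $(j,t)$. Write $a_t^*=\max_{s\le t}|a_s|$ and $a_{-1}^*=0$. For each unit,
$$\mathbb E\sum_ta_t^2(\Delta u_t)^2\le\mathbb E\sum_s\left(a_s^{*2}-a_{s-1}^{*2}\right)\sum_{t\ge s}(\Delta u_t)^2\le\mathbb Ea_T^{*2}.$$
The last step uses $\mathbb E\{\sum_{t\ge s}(\Delta u_t)^2\mid\mathcal F_s\}\le1$, which holds because $Y\in[0,1]$. Therefore
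$$\mathbb E\Big(\sum_{j,t}a_{jt}\Delta u_{jt}\Big)^2\le\sum_j\mathbb E\max_ta_{jt}^2 .\tag{10}$$
The weights are $\mathcal F_t$-measurable, so Lemma 2 gives $\mathbb EI_1^2\le Cn\,\mathbb E(W\wedge B)$.

### S3.2 The term $I_2$

A unit leaves at most once, and $\sum_tm_t\le1$. So for any increasing $h$ with $h(0)=0$,
$$\mathbb E\sum_th(w_{t-1})(\lambda_t+m_t)=\mathbb E\sum_th(w_{t-1})(R_{t-1}-R_t+m_t)\le2\,\mathbb Eh(w^*).\tag{11}$$
The $r_{jt}$ are $\mathcal G_0$-measurable, so $I_2$ is a sum of $\mathcal G_t$-martingale differences. Lemma 1(b), inequality (11) and Lemma 2 give
$$\mathbb EI_2^2\le C\rho^2n\,\mathbb E(W\wedge B).\tag{12}$$

### S3.3 The term $I_3$

For a unit at risk,
$$\delta_{jt}=w_{j,t-1}d_{jt}+\mathbb E(\tilde w_{jt}-w_{jt}\mid\mathcal G_{t-1}),$$
and $\delta_{jt}=0$ otherwise. The $m_{jt}$ are $\mathcal G_0$-measurable and $\mathbb E(w_{j,t-1}\mid\mathcal G_0)\le C$. Lemma 1(a) therefore gives
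$$\mathbb E\sum_{t,j}w_{j,t-1}|d_{jt}|\le C(n\eta+BV).\tag{13}$$
Adding the last bound of Lemma 2,
$$\mathbb E|I_3|\le C\rho\left[n\eta+BV+n\,\mathbb E\min\{1,(W/B)^{p-1}\}\right].\tag{14}$$
Together the three bounds prove (3).

If $\eta=0$, then $\delta_{jt}\ge0$ and $\mathbb E\sum_t\delta_{jt}=1-\mathbb Ew_{jT}$. Since $I_1$ and $I_2$ are centered, the bias bound follows. ∎

*Known hazards.* The decomposition (9) also applies to $w_t=R_t(W_t\wedge B)$. For these weights the units are independent, $\mathbb Ew^{*2}\le2\mathbb E(W\wedge B)$, and $\mathrm{Var}(w_t\mid\mathcal G_{t-1})\le w_{t-1}^2\lambda_t/c_0$. Also $\delta_t\ge0$ and $\mathbb E\sum_t\delta_t\le\mathbb P(W>B)$. So (3) holds without its last two terms.

## S4. Proof for Theorem 2

### S4.1 Upper bound

By (4) and $p-1>\beta$,
$$\mathbb E\min\{1,(W/B)^{p-1}\}\le CB^{-\beta},\qquad \mathbb E(W\wedge B)\le C(1+B^{1-\beta}),$$
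where $C$ now also depends on $\beta$. The stated $B$ is at least $1$ and satisfies
$$BV/n\le2B^{-\beta},\qquad B^{1-\beta}/n\le2\rho^2B^{-2\beta}.$$
Theorem 1 then bounds the risk by $C(n^{-1/2}+\rho B^{-\beta}+\rho\eta)$, as required. With known hazards, the same calculation applies with $V=\eta=0$.

### S4.2 A testing bound and a common construction

Suppose two priors on the class, indexed by $\epsilon=\pm1$, have these properties:

1. Under prior $\epsilon$, we have $\epsilon(\tau-1/2)\ge\Delta$ with probability at least $7/8$.
2. The two marginal laws of the data are within $1/4$ in total variation.

Then the minimax risk is at least $\Delta/4$. Indeed, under the equal mixture of the priors, the sign of $\tilde\tau-1/2$ fails to identify $\epsilon$ with probability at least $3/8$. So $|\tilde\tau-\tau|\ge\Delta$ with probability at least $1/4$.

In every construction below, $Y$ is binary and $\hat u_t=1/2$ for $t\le T$. All conditional means of $Y$ are within $\rho$ of $1/2$, and the scores do not depend on the unknown parameters.

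Given $N_0\in[1,n]$, let $k$ be the least nonnegative integer with $N:=n2^{-k(1+\beta)}\le N_0$. Then $N\ge2^{-1-\beta}N_0$ and $k\le\lceil\log_2n\rceil\le V/2$.

A baseline covariate marks a unit as *special* with probability
$$P=2^{-k\beta}\asymp(N_0/n)^{\beta/(1+\beta)}.$$
In periods $1,\dots,k$, special units have score $1$ and hazard $1/2$. Other units always have score and hazard $0$, and their outcome mean is $1/2$. Call the special units that remain after period $k$ the *survivors*. Their expected number is $N$.

If later periods multiply the weight of a special unit by at most $2$, then $W\le2^{k+1}$ for special units and $W=1$ for the rest. Condition (4) then holds.

### S4.3 The terms present with known hazards

Take $N_0=\rho^{-2}$ and add one period with zero hazard. Let special units have outcome mean $1/2+\epsilon c_1\rho$.

The Kullback–Leibler divergence between the two laws of the data is at most $Cc_1^2\rho^2N\le Cc_1^2$. For a small constant $c_1$, Pinsker's inequality gives property 2. Property 1 holds with
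$$\Delta=c_1\rho P\asymp\rho(\rho^{-2}/n)^{\beta/(1+\beta)}.$$
The same construction with $n^{-1/2}\le\rho$ in place of $\rho$ gives $\Delta\asymp n^{-1/2}$. In both cases the hazards are the same under the two hypotheses, and $T\le V$.

### S4.4 The horizon term

Fix integers $L,D\ge1$ and put $y=1/(2L^2+1)$. Each special unit belongs to one of $D$ equally likely cells and is either *active* or *inactive*. Both covariates first enter the history in period $k+1$, so they are observed only for survivors.

Cell $i$ has an unknown parameter $v_i\in\{-L,\dots,L\}$, which acts as follows.

- A unit in cell $i$ is active with probability $y(2v_i^2+1)$.
- In period $k+i$, the active units of cell $i$ have score $1$ and hazard $v_i^2/(2v_i^2+1)\le1/2$. All other units have score and hazard $0$.
- Active units in cell $i$ have outcome mean $\frac12-\epsilon(-1)^{v_i}\rho/\{2(1+v_i^2)\}$. Inactive units have outcome mean $\frac12$.

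There are $T=k+D$ periods. Every hazard is a nondecreasing function of the score, and (4) holds. Under both priors, let the $v_i+L$ be independent Binomial$(2L,1/2)$ variables.

**Indistinguishability.** Consider a survivor in a cell with parameter $v$, and put $\zeta=\epsilon(-1)^v$. The possible observations and their probabilities are:

| Observation | Probability |
|---|---|
| inactive, each value of $Y$ | $\{1-y(2v^2+1)\}/2$ |
| active, leaves | $yv^2$ |
| active, stays, $Y=1$ | $y(v^2+1-\zeta\rho)/2$ |
| active, stays, $Y=0$ | $y(v^2+1+\zeta\rho)/2$ |

Each probability is affine in $(v^2,\zeta)$. The likelihood of at most $L$ survivors in one cell is therefore a polynomial of degree at most $L$ in $(v^2,\zeta)$.

Since $\zeta^2=1$, the terms that depend on $\epsilon$ are multiples of $\epsilon(-1)^vv^{2b}$ with $b\le L-1$. Their prior means vanish, because $\mathbb E\{(-1)^vv^{2b}\}$ is a multiple of a difference of order $2L$ of a polynomial of degree less than $2L$.

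The identities and cells of the survivors have a law free of the parameters. Given them, the marginal likelihood factorizes over cells. Hence the total variation distance between the two marginal laws is at most
$$\mathbb P(\text{some cell has more than }L\text{ survivors})\le\frac{D\,(N/D)^{L+1}}{(L+1)!}.\tag{15}$$

**Separation.** Direct calculation gives
$$\epsilon\left(\tau-\frac12\right)=\frac{P\rho y}2\cdot\frac1D\sum_{i=1}^D(-1)^{v_i}\left(\frac1{1+v_i^2}-2\right).$$
Use the partial fraction identity
$$\frac{(2L)!}{\prod_{v=-L}^L(z+v)}=\sum_{v=-L}^L\binom{2L}{L+v}\frac{(-1)^{L+v}}{z+v}$$
at $z=\sqrt{-1}$ and take imaginary parts. Together with $\mathbb E(-1)^v=0$, this shows that each summand has mean
$$b_L=\mathbb E\frac{(-1)^v}{1+v^2}=\frac{4^{-L}\binom{2L}L}{\prod_{l=1}^L(1+l^{-2})}\ge\frac1{8\sqrt L}.$$
The inequality uses $4^{-L}\binom{2L}L\ge1/(2\sqrt L)$ and $\prod_{l\ge1}(1+l^{-2})=\sinh(\pi)/\pi<4$.

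The summands are independent and bounded by $2$ in absolute value. By Chebyshev's inequality, their average is below $b_L/2$ with probability at most $16/(Db_L^2)$. This is at most $1/8$ when $D\ge2^{13}L$. Property 1 then holds with
$$\Delta=P\rho yb_L/4\gtrsim\rho PL^{-5/2}.$$

**Part (a).** Take $L=1$, $N_0=V/2$ and $D\ge\max(2^{13},2n^2)$. Then (15) is at most $1/4$. Each survivor has a positive hazard in at most one period after $k$, so the effective horizon is at most $k/2+N/2\le V$. The minimax risk is therefore at least $c\rho(V/n)^{\beta/(1+\beta)}$.

**Part (b).** Take $L=\lceil\log n\rceil$ and $N_0=D=\lfloor V/2\rfloor$, so that $T\le V$. For large $C_1$, the condition $C_1\log n\le V\le n$ ensures both $D\ge2^{13}L$ and $n/(L+1)!\le1/4$. The latter bounds (15). The minimax risk is therefore at least $c\rho(V/n)^{\beta/(1+\beta)}(\log n)^{-5/2}$.

### S4.5 The ordering term

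Suppose $\eta>0$. Take $T=1$, a constant score, and a covariate uniform on $D$ cells. Give cell $i$ an independent uniform sign $v_i$, hazard $\lambda_i=\eta(1+v_i)/4$, and outcome mean
$$\frac12+\frac{\epsilon v_i\rho}{4(1-\lambda_i)}.$$
Assumption 2 holds with $g^-=0$ and $g^+=\eta/2$. Since $W\le2$, so does (4).

After averaging over $v_i$, the law of one observation from cell $i$ does not depend on $\epsilon$. The total variation distance is thus at most $n^2/D$, a bound on the probability that two units share a cell.

The prior mean of $\epsilon(\tau-1/2)$ is
$$\frac\rho8\left\{(1-\eta/2)^{-1}-1\right\}\ge\frac{\rho\eta}{16},$$
and its variance tends to zero as $D\to\infty$. For large $D$, both properties hold with $\Delta=\rho\eta/32$.

The maximum of the lower bounds in S4.3–S4.5 is comparable to their sum. This proves (a) and (b). ∎

## S5. Proof for Theorem 3

Since $\sqrt n\rho_n\ge1$, condition (6) implies $B\to\infty$, $BV/n\to0$ and $\eta\to0$. In this section, a quantity without a unit subscript refers to a uniformly chosen unit.

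### S5.1 Convergence of the weights

We claim that
$$\mathbb E\max_t(w_t-R_tW_t)^2\to0.\tag{16}$$

Given $\mathcal G_0$, the process $R_tW_t$ is a martingale with mean one that is bounded by $W$. So its maximum, like $w^*$, exceeds $x$ with conditional probability at most $C\min(x^{-1},W^2x^{-3})$. If $U$ denotes either maximum, then
$$\mathbb E(U^2;U>x)\le C\,\mathbb E\min(W,W^2/x).$$
By (4) with $\beta>1$, the right side tends to zero as $x\to\infty$, uniformly in $n$. The squares of both maxima are therefore uniformly integrable, and it suffices to prove convergence in probability.

The cap binds with probability at most $\mathbb P(w^*>B/2)\le C/B\to0$. If it never binds and $R_t=1$, then
$$\frac{w_t}{W_t}-1=\sum_{s\le t}\frac{w_{s-1}}{W_{s-1}}\,e_s\{F_s-\mathbb E(F_s\mid\mathcal G_{s-1})\}-\sum_{s\le t}\frac{w_{s-1}}{W_{s-1}}\,d_s ,$$
where terms with $w_{s-1}=0$ are taken to be zero.

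The first sum is a martingale. By Doob's $L^2$ inequality, Lemma 1(b), (2) and (11), the second moment of its maximum is at most
$$C\,\mathbb E\{w^{*2}(w^*/B)^{1/2}\}.$$
This tends to zero because $w^*\le B$, $B\to\infty$ and $w^{*2}$ is uniformly integrable.

By (13), the maximum absolute value of the second sum has mean at most $C(\eta+BV/n)\to0$. Since $W_t\le W$ and $W$ is tight, (16) follows.

### S5.2 Linear expansion

By (10) and (16),
$$I_1-\sum_j\psi_j=\sum_{j,t}(w_{jt}-R_{jt}W_{jt})\Delta u_{jt}=o_{\mathbb P}(\sqrt n).$$
By (12) and $\rho\to0$, we have $I_2=o_{\mathbb P}(\sqrt n)$. By (14), (4) and (6), we have $I_3=o_{\mathbb P}(\sqrt n)$. Substituting in (9) gives the expansion.

### S5.3 Normal limit and variance estimator

For $x\ge1$, split the sum defining $\psi$ according to whether $W_t\le x$. In the first part, the coefficients increase to at most $x$ and then vanish. Summation by parts bounds this part by $x$ in absolute value. By (10), the second part has second moment at most $2\mathbb E(W;W>x)$, which tends to zero uniformly in $n$ as $x\to\infty$.

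Thus $\psi^2$ is uniformly integrable. The Lindeberg theorem gives
$$\frac{\sum_j\psi_j}{(n\,\mathbb E\psi^2)^{1/2}}\to N(0,1),$$
and the weak law for uniformly integrable arrays gives $n^{-1}\sum_j\psi_j^2-\mathbb E\psi^2\to0$ in probability.

Finally,
$$\hat\psi_j-\psi_j=\sum_t(w_{jt}-R_{jt}W_{jt})\Delta u_{jt}+\sum_{t\ge1}(w_{jt}-w_{j,t-1})r_{jt}+\tau-\hat\tau .$$
The first sum tends to zero in mean square, on average over $j$, by (10) and (16). The second is at most $2\rho w_j^*$ in absolute value, because a weight only increases until it drops to zero. The last difference is $o_{\mathbb P}(1)$.

Hence $n^{-1}\sum_j(\hat\psi_j-\psi_j)^2\to0$ and $\hat\sigma^2/\mathbb E\psi^2\to1$ in probability. Slutsky's theorem completes the proof. ∎
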